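# Which Average of Likelihood Ratios? Power Means for Detecting Sparse Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Berk–Jones statistic takes the maximum of the binomial likelihood ratios of the ordered p-values, and Walther's average likelihood ratio takes a weighted arithmetic mean. We ask which power mean should be used. For sparse normal mixtures with sparsity coefficient $\beta\in(\frac12,1)$, $\beta\ne\frac34$, and a fixed level below $\frac12$, we find the detection threshold of the mean of every order $\gamma>0$ with weights $1/i$. For $\beta<\frac34$ there are phase transitions at $\gamma=1/2$ and $\gamma=1/\sqrt2$. The arithmetic mean has the same threshold as the maximum, while the orders $\gamma\le1/2$ need fewer signals by a factor of order $\sqrt{\log\log n}$. For $\beta>\frac34$ the threshold is smallest exactly when $\gamma\ge1/2$. So the average of the square roots is the only one of these means with the smallest threshold in both cases. It is asymptotically normal under the null hypothesis. The average likelihood ratio itself diverges under the null hypothesis, contrary to a conjecture of Walther, and we give its limit law after centering.

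## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. from $(1-\epsilon)N(0,1)+\epsilon N(\mu,1)$, and consider testing $H_0:\epsilon=0$. Throughout, $\mu=\sqrt{2r\log n}$ with a fixed $r\in(0,1)$. For $\epsilon=n^{-\beta}$ the detection boundary is $r=\beta-\frac12$ if $\frac12<\beta\le\frac34$, and $r=(1-\sqrt{1-\beta})^2$ if $\frac34<\beta<1$; see Ingster (1997) and Donoho and Jin (2004). On the boundary, $r<\frac14$ is the moderately sparse case $\beta<\frac34$, and $r>\frac14$ is the very sparse case.

Write $\bar\Phi=1-\Phi$ and let $p_{(1)}\le\dots\le p_{(n)}$ be the ordered p-values $\bar\Phi(X_j)$. If $p_{(i)}<i/n$, put

$$H_i=\frac{\sqrt n\,(i/n-p_{(i)})}{\sqrt{p_{(i)}(1-p_{(i)})}},\qquad LR_{n,i}=\Big(\frac{i}{np_{(i)}}\Big)^i\Big(\frac{1-i/n}{1-p_{(i)}}\Big)^{n-i}.$$

Otherwise put $H_i=0$ and $LR_{n,i}=1$. The boundary is attained by higher criticism, $\mathrm{HC}_n=\max_{i\le n/2}H_i$, by the statistic of Berk and Jones (1979), $\mathrm{BJ}_n=\max_{i\le n/2}\log LR_{n,i}$, and by the average likelihood ratio of Walther (2013),

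$$\mathrm{ALR}_n=\frac12LR_{n,1}+\frac1{2\log(n/3)}\sum_{2\le i\le n/2}\frac{LR_{n,i}}i .$$

In Walther's simulations $\mathrm{ALR}_n$ appears to dominate the other two.

The step from $\mathrm{BJ}_n$ to $\mathrm{ALR}_n$ makes two changes. It replaces a maximum by an arithmetic mean, and it gives half of the weight to the smallest p-value. Which change matters, and is the arithmetic mean the right one? To find out we study

$$S_n(\gamma)=\sum_{1\le i\le n/2}\frac{LR_{n,i}^{\gamma}}{i},\qquad\gamma>0 .$$

This is an increasing function of the weighted power mean of order $\gamma$, and $S_n(\gamma)^{1/\gamma}\to\exp(\mathrm{BJ}_n)$ as $\gamma\to\infty$.

The exponent $\beta$ is too coarse to separate these tests. We therefore let $\epsilon=\epsilon_n$ be arbitrary, denote the distribution function of a p-value by $G(t)=t+D(t)$, and set

$$\delta(t)=\frac{\sqrt n\,D(t)}{\sqrt{t(1-t)}},\qquad m=\max_{1/n\le t\le1/2}\delta(t).$$

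Thus $m$ is the largest expected z-score of a binomial count. It is proportional to $\epsilon$, so ratios of thresholds for $m$ are ratios of the numbers of signals required.

Every test rejects when its statistic exceeds the exact null $(1-\alpha)$-quantile, where $\alpha\in(0,\frac12)$ is fixed. A test is *powerless* if its power tends to $\alpha$, and *consistent* if its power tends to 1. It has *threshold* $g_n$ if it is powerless when $\limsup m/g_n<1$ and consistent when $\liminf m/g_n>1$. Its threshold has *order* $g_n$ if it is powerless when $m/g_n\to0$ and consistent when $m/g_n\to\infty$. Put

$$T=\log n,\quad \ell=\log\log n,\quad \theta=1-\sqrt r,\quad C_\theta=\max_{w>0}\big\{(w+w^\theta)\log(1+w^{\theta-1})-w^\theta\big\},$$

where $C_\theta$ is needed only for $\theta<\frac12$. We prove the following thresholds.

| Statistic | $r<1/4$ | $r>1/4$ |
|---|---|---|
| $S_n(\gamma)$, $\gamma<1/2$ | order 1 | $(\ell/(2\gamma C_\theta))^{1-\theta}$ |
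| $S_n(1/2)$ | order 1 | $(\ell/C_\theta)^{1-\theta}$ |
| $S_n(\gamma)$, $1/2<\gamma<1/\sqrt2$ | $\sqrt{(3-2\gamma-1/\gamma)\ell}$ | $(\ell/C_\theta)^{1-\theta}$ |
| $S_n(\gamma)$, $\gamma\ge1/\sqrt2$, and $\mathrm{BJ}_n$ | $(\sqrt2-1)\sqrt\ell$ | $(\ell/C_\theta)^{1-\theta}$ |
| $\mathrm{HC}_n$ | $(\sqrt2-1)\sqrt\ell$ | order $\ell^\theta$ |
| $\mathrm{ALR}_n$ | $(\sqrt2-1)\sqrt\ell$ | order 1 |
| $\mathrm{RLR}_n$ (Section 6) | order 1 | order 1 |

On this scale the arithmetic mean gains nothing over the maximum, and the advantage of $\mathrm{ALR}_n$ comes from the weight on $p_{(1)}$. Averaging does help when the order is lowered, and $\gamma=\frac12$ is the only order that has the smallest threshold among the $S_n(\gamma)$ in both columns. The statistic $\mathrm{RLR}_n$ combines this order with extra weight on $p_{(1)}$.

## 2. Combining binomial likelihood ratios by power means

This section reduces $S_n(\gamma)$ to an integral of a Gaussian process. We write $Z$ for a standard normal variable, $\phi$ for its density, and $c,C$ for positive constants that may change from line to line. A point $t\le\frac12$ is also described by the coordinates

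$$s=\log\frac{1-t}t,\qquad x=\bar\Phi^{-1}(t),\qquad y=x-2\mu,$$

and we regard $\delta$ as a function of any of them. The function $D(t)=\epsilon\{\bar\Phi(x-\mu)-\bar\Phi(x)\}$ is concave in $t$.

**Lemma 1.** *Let $\epsilon>0$.*

*(a) If $r<\frac14$, then $m\sim\epsilon n^{1/2+r}(\pi rT)^{-1/4}$. On the window $J=\{s:|y|\le\ell\}$,*

$$\delta=me^{-y^2/4}\big(1+O(\ell/\sqrt T)\big),\qquad ds/dy=\sqrt{8rT}\,\big(1+O(\ell/\sqrt T)\big).$$

*For all other $s\ge0$ we have $\delta\le Cme^{-\ell^2/4}$.*

*(b) If $r\ge\frac14$, then $nD(u/n)\sim mu^\theta$ uniformly for $|\log u|\le2\ell^2$. If $r>\frac14$, then also $\delta(u/n)\le Cmu^{-c}$ for $1\le u\le n/2$.*

*Proof.* Put $m_*=\epsilon n^{1/2+r}(\pi rT)^{-1/4}$. For every $r$, Mills' ratio gives

$$\delta=(1+O(1/T))\,m_*\frac{(1+y/(2\mu))^{1/2}}{1+y/\mu}\,e^{-y^2/4}\qquad\text{for }x\ge3\mu/2.$$

For $0\le x\le3\mu/2$ it gives

$$\delta\le C\epsilon\sqrt{n\mu}\,\exp\{x^2/4-(x-\mu)_+^2/2\}\le C\mu\, m_*e^{-\mu^2/16}.$$

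If $r<\frac14$, the point $y=0$ has $t>1/n$, so $m=m_*(1+O(1/\mu))$. Together with $ds/dx=\phi(x)/(t(1-t))$ this proves (a).

For (b), let $m_1=nD(1/n)$, so that $\delta(1/n)\sim m_1$. The hazard rate $\lambda=\phi/\bar\Phi$ is increasing, with $z\le\lambda(z)\le z_++1$, and

$$\frac{d\log\bar\Phi(x-\mu)}{d\log t}=\frac{\lambda(x-\mu)}{\lambda(x)}.$$

For $|\log(nt)|\le2\ell^2$ we have $x=\sqrt{2T}+o(1)$. There the ratio is $\theta+O(T^{-1/2})$ and $D\sim\epsilon\bar\Phi(x-\mu)$. Hence $nD(u/n)\sim m_1u^\theta$.

It remains to show $m\sim m_1$ and the last bound. If $r=\frac14$, then $y=o(1)$ at $t=1/n$, so $m\sim m_*\sim m_1$. If $r>\frac14$, the ratio is at most $\theta+o(1)$ on all of $[1/n,\frac12]$, as one sees by treating $x\le\mu/2$ and $x\ge\mu/2$ separately. Since $\theta<\frac12$, we get $\delta(u/n)\le(1+o(1))m_1u^{-c}(1-u/n)^{-1/2}$, which gives both claims. $\square$

So for $r<\frac14$ the signal is spread over a stretch of $s$ of length about $\sqrt T$, out of a total length of about $T$. This stretch is just long enough to compete with the central limit fluctuations of an average over the whole range.

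Let $\Gamma_i$ be the partial sums of i.i.d. standard exponentials. Put $U_{(i)}=\Gamma_i/\Gamma_{n+1}$ and realize the p-values as $p_{(i)}=G^{-1}(U_{(i)})$. All our statistics are nonincreasing in each $p_{(i)}$, so their power is nondecreasing in $\epsilon$. We refer to this as *monotonicity*. To establish a threshold $g_n$ it suffices to treat $H_0$ and constant multiples of $g_n$.

By Komlós, Major and Tusnády (1976) there is a Brownian motion $W$ with $\max_{i\le n+1}|i-\Gamma_i-W(i)|=O_p(T)$. Replacing the first exponential by an independent copy preserves this bound and makes $\Gamma_1$ independent of $W$. The process

$$Y(s)=\frac{W(nt)-tW(n)}{\sqrt{nt(1-t)}}$$

is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|/2}$. We use three standard facts. As $L\to\infty$,

$$\tfrac12\big(\max_{[0,L]}Y\big)^2-\log L-\tfrac12\log\log L\quad\text{has a Gumbel limit law}.\tag{1}$$

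For $u\ge1$,

$$P\big(\max_{[0,1]}Y>u\big)\le Cue^{-u^2/2}.\tag{2}$$

For an interval $I$ and functions $f_s$,

$$\operatorname{Var}\int_If_s(Y(s))\,ds\le4\int_IEf_s(Z)^2\,ds.\tag{3}$$

For (1) and (2) see Leadbetter, Lindgren and Rootzén (1983, Ch. 12). Inequality (3) holds because the maximal correlation of $Y(s)$ and $Y(s')$ is $e^{-|s-s'|/2}$.

Put $R_i=\sqrt{2\log LR_{n,i}}$. By Taylor's theorem,

$$R_i^2=\frac{n(i/n-p_{(i)})_+^2}{\zeta(1-\zeta)}\quad\text{for some $\zeta$ between $p_{(i)}$ and $i/n$}.\tag{4}$$

In particular $R_i\le H_i$ for $i\le n/2$. We split the indices at $k=\lceil e^{\ell^2}\rceil$. The range $k/n\le t\le\frac12$ corresponds to $0\le s\le N$, where $N=T-\ell^2+o(1)$.

**Lemma 2.** *Let $D=D_n$ be any continuous concave function with $D(0)=D(1)=0$ and $m=O(\ell)$. Let $p_{(i)}$ be the smallest solution of $p+D(p)=U_{(i)}$. Uniformly in $k\le i\le n/2$ and in $t\le\frac12$ with $|t-i/n|\le1/n$, we have $np_{(i)}/i\to1$ in probability, and both $R_i$ and $H_i$ equal*

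$$(Y(s)+\delta(t))_++O_p(k^{-1/3}).$$

*Proof.* Write $t_i=i/n$. The identity

$$i-nU_{(i)}=\frac n{\Gamma_{n+1}}\big\{(i-\Gamma_i)-t_i(n-\Gamma_{n+1})\big\}$$

shows that $\sqrt n(t_i-U_{(i)})/\sqrt{t_i(1-t_i)}$ differs from the value of $Y$ at $t_i$ by $O_p(Tk^{-1/2})$. Also $\max_{[0,T]}|Y|=O_p(\sqrt\ell)$ by (1).

By concavity, $D(t)/t$ is nonincreasing and $D(t)/(1-t)$ is nondecreasing. Hence $D\le2m/n$ on $[0,1/n]$ and $D(t)\le m\sqrt{t/n}$ on $[1/n,1]$. It follows that $p_{(k)}\ge1/n$ with probability tending to 1, and then that $p_{(i)}/t_i=1+O_p(\ell k^{-1/2})$.

The same two monotone ratios show that a small relative change of $t\le\frac23$ changes $D$ and $\delta$ by a relative amount of at most the same order. Therefore

$$t_i-p_{(i)}=t_i-U_{(i)}+D(t_i)\big(1+O_p(\ell k^{-1/2})\big).$$

With (4) this gives the claim at $t=t_i$. Moving $t$ by $1/n$ moves $s$ by $O(1/k)$. This changes $\delta$ by $O(\ell/k)$, and it changes $Y$ by $O_p(\sqrt{\log(kT)/k})$ by the Brownian modulus of continuity. $\square$

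For the small indices put $V_i=nU_{(i)}$ and $\xi_i=np_{(i)}$, so that $V_i=\xi_i+nD(\xi_i/n)$. The strong law and the law of the iterated logarithm give

$$\max_{i\le k}\,i/V_i=O_p(1),\qquad\max_{i\le k}|V_i-i|/\sqrt i=O_p(\sqrt{\log\ell}).\tag{5}$$

**Lemma 3.** *Fix $\vartheta\in(0,\frac12]$ and let $1\le K=O(\ell)$. Suppose that $nD(u/n)\le Ku^\vartheta$ for $|\log u|\le2\ell^2$. Then, with probability tending to 1, all $\xi_i$ with $i<k$ lie in this range of $u$, and*

$$\max_{i<k}H_i=O_p\big(K^{1/(2\vartheta)}+\sqrt{\log\ell}\big).$$

*Proof.* The first claim follows from $\xi_i\le V_k$ and $nG(e^{-2\ell^2}/n)\to0$. By (5) we may assume $V_i\ge c_0i$ for a constant $c_0>0$, so that $c_0i\le\xi_i+K\xi_i^\vartheta$. It suffices to bound $(i-\xi_i)/\sqrt{\xi_i}$ from above.

If $K\xi_i^\vartheta\ge\xi_i$, then $\xi_i\ge(c_0i/(2K))^{1/\vartheta}$, and so $i/\sqrt{\xi_i}\le(2K/c_0)^{1/(2\vartheta)}$. Otherwise $\xi_i\ge c_0i/2$, and

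$$(i-\xi_i)/\sqrt{\xi_i}\le|i-V_i|/\sqrt{\xi_i}+K\xi_i^{\vartheta-1/2}=O_p(\sqrt{\log\ell}+K).\qquad\square$$

Call a sequence of mixtures *local* if $r<\frac14$ and $m=O(\sqrt\ell)$, or if $r>\frac14$ and $m=O(\ell)$. This includes $H_0$. Set $J=\emptyset$ when $r>\frac14$. With $\psi_\gamma(z)=\exp(\gamma z_+^2/2)$, define

$$S_n^0(\gamma)=\sum_{i<k}\frac{LR_{n,i}^\gamma}i,\qquad A_\gamma=\int_0^N\psi_\gamma(Y)\,ds,\qquad\Delta_\gamma=\int_J\{\psi_\gamma(Y+\delta)-\psi_\gamma(Y)\}\,ds .$$

For every local sequence,

$$S_n(\gamma)=S_n^0(\gamma)+A_\gamma+\Delta_\gamma+O_p(1),\tag{6}$$

$$\max_{k\le i\le n/2}R_i\ \text{ and }\max_{k\le i\le n/2}H_i\ \text{ equal }\ \max_{[0,N]}(Y+\delta1_J)+O_p(1/T).\tag{7}$$

Indeed, by Lemmas 1 and 2 we can replace $R_i$ and $H_i$ by $(Y+\delta1_J)_+$ with error $O_p(e^{-c\ell^2})$. This gives (7). The values of $\psi_\gamma$ and $\psi_\gamma'$ that occur are at most $e^{O_p(\ell)}$, so the sum over $i\ge k$ equals

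$$\int_{k/n}^{1/2}\psi_\gamma(Y+\delta1_J)\frac{dt}t+o_p(1)=\int_0^N(1-t)\,\psi_\gamma(Y+\delta1_J)\,ds+o_p(1).$$

Dropping the factor $1-t$ costs $o_p(1)$ on $J$, where $t\le n^{-c}$. Elsewhere it costs at most $\int_0^\infty e^{-s}\psi_\gamma(Y)\,ds$, which is a.s. finite by (2) and has a law that does not depend on $n$. This proves (6).

Finally, Lemma 3 applies with $\vartheta=\frac12$ and $K=1$ if $r<\frac14$, and with $\vartheta=\theta$ and $K=\max(1,2m)$ if $r>\frac14$. So for local sequences with $r<\frac14$ or with $m=O(1)$,

$$\max_{i<k}R_i^2\le\max_{i<k}H_i^2=O_p(\log\ell),\qquad S_n^0(\gamma)=T^{o_p(1)}.\tag{8}$$

## 3. Limit laws under the null hypothesis

By (1), (7) and (8), both $\mathrm{BJ}_n$ and $\frac12\mathrm{HC}_n^2$ have a Gumbel limit under $H_0$ after centering at $\ell+\frac12\log\ell$. This is well known; see Jager and Wellner (2007).

For the power means, put $\Psi_\gamma(a)=E\psi_\gamma(Z+a)$ when $\gamma<1$. Then $\Psi_\gamma(0)=\frac12+\frac12(1-\gamma)^{-1/2}$. Let $\Lambda(u)=e^{u-1}/u$ for $u<1$ and $\Lambda(u)=1$ otherwise, so that $LR_{n,1}=(1+o(1))\Lambda(\xi_1)$.

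**Theorem 1.** *Under $H_0$ the following hold.*

*(a) If $\gamma\le\frac12$, then $(S_n(\gamma)-\Psi_\gamma(0)T)/\sqrt T\to N(0,\sigma_\gamma^2)$ in law, with $0<\sigma_\gamma<\infty$. This statistic is asymptotically independent of $LR_{n,1}$, and*

$$\sigma_{1/2}^2=3\log2+(4-2\sqrt2)\log(1+\sqrt2)\approx3.11 .$$

*(b) If $\gamma>\frac12$, there are constants $b_n$ such that $(S_n(\gamma)-b_n)/(T^\gamma\ell^{\gamma/2-1})$ converges to a nondegenerate stable law of index $1/\gamma$.*

*(c) With $\Gamma_1$ standard exponential,*

$$\mathrm{ALR}_n-\frac12\sqrt{\frac{\log\log n}\pi}\ \xrightarrow{d}\ \frac14+\frac12\Lambda(\Gamma_1).$$

*Proof.* By (6) and (8), $|S_n(\gamma)-A_\gamma|\le T^{o_p(1)}$. Also $\xi_1=\Gamma_1+o_p(1)$, and $\Gamma_1$ is independent of $Y$. So it suffices to study $A_\gamma$.

(a) Let $f=\psi_\gamma-\Psi_\gamma(0)$ and define $g$ by $g'(x)=2\phi(x)^{-1}\int_x^\infty f\phi$. Then $\frac12(g''-xg')=-f$. Since $dY=-\frac12Y\,ds+dB$ for a Brownian motion $B$, Itô's formula gives

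$$\int_0^Nf(Y)\,ds=g(Y(0))-g(Y(N))+\int_0^Ng'(Y)\,dB .$$

The boundary terms are tight. The ergodic theorem and the martingale central limit theorem give the claim with $\sigma_\gamma^2=Eg'(Z)^2$, provided this is finite. Now $g'$ is bounded on the negative half-line, and $g'(x)^2\phi(x)\asymp x^{-2}e^{(2\gamma-1)x^2/2}$ as $x\to\infty$. So $\sigma_\gamma$ is finite for $\gamma\le\frac12$. This includes $\gamma=\frac12$, although $\psi_{1/2}(Z)$ has infinite variance.

To evaluate $\sigma_{1/2}$, put $b=1/\sqrt2$. The integral $\int_x^\infty f\phi$ equals $\frac{\sqrt2-1}2\Phi(x)$ for $x<0$, and $\sqrt2\,\bar\Phi(bx)-\frac{\sqrt2+1}2\bar\Phi(x)$ for $x>0$. Hence

$$\tfrac14\sigma_{1/2}^2=\tfrac32Q(1,1)+2Q(b,b)-(2+\sqrt2)Q(b,1),$$

where

$$Q(a,a')=\int_0^\infty\frac{\bar\Phi(ax)\bar\Phi(a'x)}{\phi(x)}dx=\frac12\int_a^\infty\!\!\int_{a'}^\infty\frac{dv\,du}{(u^2+v^2-1)^{3/2}} .$$

The second form follows from $\bar\Phi(ax)=\int_a^\infty x\phi(ux)\,du$. Integrating over $v$ gives $Q(a,1)=\frac12\log(1+1/a)$. After the substitution $u=b\cosh w$ it also gives $Q(b,b)=b\int_0^\infty dw/(1+\sinh w)=\log(1+\sqrt2)$.

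(b) We use Theorem 5 of Béthencourt (2021), which for our diffusion started at 0 says the following. Let $\mathfrak s(x)=\int_0^xe^{v^2/2}dv$. Let $f$ be locally bounded, and centered if $f(Z)$ is integrable. Suppose that

$$\mathfrak s'(x)^{-2}\,|\mathfrak s(x)|^{2-\gamma}\,L(|\mathfrak s(x)|)\,f(x)$$

has finite limits as $x\to\pm\infty$, not both zero, where $\gamma>\frac12$ and $L$ is positive, continuous and slowly varying. If $\gamma=1$, suppose also that some positive power of $|\mathfrak s(Z)|$ is integrable. Then $N^{-\gamma}L(N)\int_0^Nf(Y)\,ds$ converges, after a deterministic centering, to a nondegenerate stable law of index $1/\gamma$.

Take $f=\psi_\gamma$, centered if $\gamma<1$, and $L(u)=(2\log(e+u))^{1-\gamma/2}$. Since $|\mathfrak s(x)|\sim e^{x^2/2}/|x|$, the two limits are 1 and 0, and $E|\mathfrak s(Z)|^{1/2}<\infty$. The stationary process can be coupled to meet the one started at 0 in finite time, which changes the integral by $O_p(1)$.

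(c) On $(0,\infty)$ we have $\psi_1\phi=(2\pi)^{-1/2}$. Put $u=\sqrt{2\ell}$ and $v=\sqrt{2\ell+2\log\ell}$, and split $A_1/N$ according to the value of $Y$.

By (1), the part with $Y>v$ vanishes with probability tending to 1. The part with $u<Y\le v$ has mean $(v-u)/\sqrt{2\pi}\to0$. The part with $Y\le u$ has mean $\frac12+\sqrt{\ell/\pi}$, and by (3) its variance is at most $Ce^{u^2/2}/(uN)\to0$.

Thus $A_1/N=\frac12+\sqrt{\ell/\pi}+o_p(1)$. The claim follows from $N/\log(n/3)=1+O(\ell^2/T)$ and

$$\mathrm{ALR}_n=\big(\tfrac12+o(1)\big)\Lambda(\xi_1)+\frac{S_n(1)}{2\log(n/3)}.\qquad\square\tag{9}$$

Walther (2013, Sec. 4) tentatively conjectured that $\mathrm{ALR}_n$ converges in law to $\frac12\Lambda(\Gamma_1)+\frac12\psi_1(Z)$. Part (c) disproves this, and shows that the size of the test with any fixed critical value tends to 1. The divergence is very slow: the centering grows only from $0.35$ to $0.46$ between $n=10^2$ and $n=10^6$.

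## 4. Power in the moderately sparse case

**Theorem 2.** *Let $r<\frac14$.*

*(a) If $\gamma\le\frac12$ and $m\to m_0\in[0,\infty)$, the power of $S_n(\gamma)$ tends to*

$$\Phi\Big(\Phi^{-1}(\alpha)+\frac{\sqrt{8r}}{\sigma_\gamma}\int_{-\infty}^\infty\big\{\Psi_\gamma(m_0e^{-y^2/4})-\Psi_\gamma(0)\big\}\,dy\Big).$$

*The test is consistent if and only if $m\to\infty$.*

*(b) If $\gamma>\frac12$, then $S_n(\gamma)$ has threshold $\sqrt{\kappa(\gamma)\ell}$, where*

$$\kappa(\gamma)=\begin{cases}3-2\gamma-1/\gamma,&\frac12<\gamma\le1/\sqrt2,\\ (\sqrt2-1)^2,&\gamma\ge1/\sqrt2.\end{cases}$$

*(c) $\mathrm{ALR}_n$, $\mathrm{BJ}_n$ and $\mathrm{HC}_n$ all have threshold $(\sqrt2-1)\sqrt\ell$.*

*Proof.* (a) By Lemma 1 and dominated convergence, $E\Delta_\gamma/\sqrt T$ tends to $\sqrt{8r}$ times the integral in the statement. Put $w=\ell^{1/4}$. The part of $\Delta_\gamma$ with $Y>w$ is nonnegative, and its mean is at most

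$$|J|\,E[\psi_\gamma(Z+m)1(Z>w)]\le C\ell\sqrt T\,e^{-w^2/8}=o(\sqrt T).$$

By (3), the part with $Y\le w$ has variance at most $4|J|\psi_\gamma(w+m)^2=o(T)$. Hence $\Delta_\gamma=E\Delta_\gamma+o_p(\sqrt T)$. The power formula follows from (6), (8) and the normal limit of $A_\gamma$. Its value is below 1 and tends to 1 as $m_0\to\infty$, so monotonicity and a subsequence argument give the last assertion.

(b) Let $m=a\sqrt{2\ell}$ with a constant $a>0$. We first show that for every $\gamma>0$,

$$\Delta_\gamma=T^{F_\gamma(a)+o_p(1)},\qquad F_\gamma(a)=\max_{0\le z\le1/\sqrt2}\big\{\tfrac12-z^2+\gamma(z+a)^2\big\}.\tag{10}$$

Fix a small $\eta>0$ and put $z_\eta=1/\sqrt2+\eta$. Since $|J|=T^{1/2+o(1)}$, (1) gives $\max_JY\le z_\eta\sqrt{2\ell}$ with probability tending to 1. Moreover $\delta\le m$ on $J$, and

$$|J|\,E\big[\psi_\gamma(Z+m)1(Z\le z_\eta\sqrt{2\ell})\big]\le T^{o(1)}\max_{0\le z\le z_\eta}T^{1/2-z^2+\gamma(z+a)^2}.$$

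Markov's inequality and $\eta\to0$ give the upper bound in (10).

For the lower bound fix $z\in(0,1/\sqrt2)$ and let $J_\eta=\{s:|y|\le\eta\}$. The time that $Y$ spends above $z\sqrt{2\ell}$ in $J_\eta$ has mean $T^{1/2-z^2+o(1)}\to\infty$. By (3) its variance is at most four times its mean, so it is asymptotic to its mean in probability. At these times $\delta\ge(1-\eta)m$ and $\psi_\gamma(Y+\delta)\ge2\psi_\gamma(Y)$. Thus

$$\Delta_\gamma\ge T^{1/2-z^2+\gamma(z+(1-\eta)a)^2+o_p(1)},$$

and (10) follows.

The null fluctuations of $S_n(\gamma)$ have size $T^{\gamma+o(1)}$ and a continuous limit law. By (6), (8) and (10), the test is therefore powerless if $F_\gamma(a)<\gamma$ and consistent if $F_\gamma(a)>\gamma$. Since $F_\gamma$ is strictly increasing, it remains to check that $F_\gamma(a)=\gamma$ when $2a^2=\kappa(\gamma)$.

If $\gamma\le1/\sqrt2$, the expression in (10) is concave in $z$ with stationary point $z=\gamma a/(1-\gamma)$. This point is admissible, because

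$$z^2=\frac{\gamma(2\gamma-1)}{2(1-\gamma)}\le\frac12 .$$

The value there is $\frac12+\gamma a^2/(1-\gamma)=\gamma$. If $\gamma\ge1/\sqrt2$, then $a=1-1/\sqrt2$. The derivative in $z$ is linear, is positive at 0, and equals $2\gamma-\sqrt2\ge0$ at $z=1/\sqrt2$. So the maximum is at this endpoint, where the value is again $\gamma$.

(c) Keep $m=a\sqrt{2\ell}$. Lemma 1(a) gives $\xi_1=\Gamma_1+o_p(1)$. By (6), (8) and (9),

$$\mathrm{ALR}_n=\tfrac12\sqrt{\ell/\pi}+\tfrac14+\tfrac12\Lambda(\Gamma_1)+\frac{\Delta_1}{2\log(n/3)}+o_p(1),\tag{11}$$

and this holds for any local sequence with $r<\frac14$. The claim for $\mathrm{ALR}_n$ follows from (10) with $\gamma=1$. The atom of $\Lambda(\Gamma_1)$ at 1 does no harm, since $\alpha<\frac12<1-1/e$.

Applying (1) on $J$ and on $J_\eta$ gives $\max_J(Y+\delta)=(1/\sqrt2+a+o_p(1))\sqrt{2\ell}$, whereas $\max_{[0,N]}Y=(1+o_p(1))\sqrt{2\ell}$. If $a<1-1/\sqrt2$, then by (7) and (8) the statistics $\mathrm{BJ}_n$ and $\mathrm{HC}_n$ keep their null limits. If $a>1-1/\sqrt2$, they are consistent. $\square$

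The proof explains the two transitions. Above $\gamma=\frac12$, the null fluctuations come from the highest peaks of $Y$. Above $\gamma=1/\sqrt2$, so does the contribution of the signal at the threshold, and the mean then behaves like a maximum.

A closer look at the common threshold in (c) shows that $\mathrm{ALR}_n$ dominates neither of its competitors.

**Proposition 1.** *If $r<\frac14$ and $m=\sqrt{2\ell+\frac32\log\ell}-\sqrt\ell$, then $\mathrm{BJ}_n$ and $\mathrm{HC}_n$ are consistent, while $\mathrm{ALR}_n$ is powerless.*

*Proof.* The interval $\{s:|y|\le\ell^{-1/2}\}$ has length of order $\sqrt{T/\ell}$. On it $\delta=m-O(\ell^{-1/2})$, and by (1) the maximum of $Y$ is $\sqrt\ell+O_p(\ell^{-1/2})$. By (7), both $\mathrm{BJ}_n$ and $\frac12\mathrm{HC}_n^2$ are at least $\ell+\frac34\log\ell-O_p(1)$. Their critical values are $\ell+\frac12\log\ell+O(1)$, so both tests are consistent.

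By (11) it remains to prove $\Delta_1=o_p(T)$. Put $v=m+\sqrt\ell+\ell^{-1/2}\log\log\ell$ and $u(s)=v-\delta(s)$. By Lemma 1,

$$\tfrac12u^2\ge\tfrac12\ell+\log\log\ell+c\ell\min(y^2,1)-o(1)\quad\text{on }J.$$

Hence $\int_Je^{-u^2/2}ds=o(\ell^{-1/2})$, and the part with $|y|>1$ is $O(\ell e^{-c\ell})$. Cover $J$ by unit intervals, on each of which $u^2$ varies by $o(1)$. Since $u=O(\sqrt\ell)$, (2) shows that $Y+\delta\le v$ on $J$ with probability tending to 1. Next,

$$E[\psi_1(Z+\delta)1(Z+\delta\le v)]\le1+\int_0^ve^{\delta z-\delta^2/2}dz\le1+\min(v,1/\delta)\,e^{(v^2-u^2)/2}.$$

Here $e^{v^2/2}=T\ell^{3/4+o(1)}$, and $1/\delta=O(\ell^{-1/2})$ for $|y|\le1$. So the integral of this bound over $J$ is at most $T\ell^{-1/4+o(1)}$, and Markov's inequality completes the proof. $\square$

## 5. Power in the very sparse case

**Theorem 3.** *Let $r>\frac14$.*

*(a) For every $\gamma>0$, $S_n(\gamma)$ has threshold $\{\max(1,\frac1{2\gamma})\,\ell/C_\theta\}^{1-\theta}$. The threshold of $\mathrm{BJ}_n$ is $(\ell/C_\theta)^{1-\theta}$.*

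*(b) The threshold of $\mathrm{HC}_n$ has order $\ell^\theta$.*

*(c) If $m\to m_0\in[0,\infty]$, the power of $\mathrm{ALR}_n$ tends to $1-(1-\alpha)\exp(-m_0q^\theta)$, where $q=-\log(1-\alpha)$. This is also the limiting power of the test based on $p_{(1)}$ alone.*

*Proof.* (a) Let $M=m^{1/(1-\theta)}=a\ell$ with a constant $a>0$. Put

$$d(z,w)=\{z\log(z/w)-z+w\}\,1(w<z).$$

Uniformly in $i<k$, we have $\log LR_{n,i}=M\,d(z_i,w_i)+O(k^2/n)$, where $z_i=i/M$ and $w_i=\xi_i/M$. By Lemmas 1(b) and 3, with probability tending to 1,

$$w_i+(1+o(1))w_i^\theta=V_i/M\quad\text{uniformly in }i<k.$$

As before we may assume $V_i\ge c_0i$. Fix a small $\eta>0$. By (5), $V_i/i\to1$ in probability uniformly for $\eta M\le i<k$. Consider three ranges.

- If $z_i<\eta$, then $w_i\ge cz_i^{1/\theta}$, so $d(z_i,w_i)\le C\eta\log(1/\eta)$.
- If $\eta\le z_i\le1/\eta$, then $w_i$ is uniformly within $o_p(1)$ of the solution $w$ of $w+w^\theta=z_i$. The function $d(w+w^\theta,w)$ tends to 0 at $0$ and at $\infty$, and its maximum is $C_\theta$. So for small $\eta$ the maximum of $d(z_i,w_i)$ over this range tends to $C_\theta$ in probability.
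- If $z_i>1/\eta$, then $\xi_i\asymp i$, and

$$M\,d(z_i,w_i)\le\frac{(i-\xi_i)^2}{2\xi_i}\le C\frac{(i-V_i)^2}i+Cm^2i^{2\theta-1}\le O_p(\log\ell)+C\eta^{1-2\theta}M .$$

Thus $\max_{i<k}\log LR_{n,i}=(aC_\theta+o_p(1))\ell$, and this value is reached at an index $i=O(\ell)$. Since $\sum_{i<k}1/i=O(\ell^2)$, it follows that $S_n^0(\gamma)=T^{\gamma aC_\theta+o_p(1)}$.

In (6) we now have $\Delta_\gamma=0$, and $A_\gamma$ has a continuous limit law on the scale $T^{\max(\gamma,1/2)+o(1)}$. So $S_n(\gamma)$ is powerless or consistent according as $\gamma aC_\theta$ is below or above $\max(\gamma,\frac12)$. By (7) and (1), $\mathrm{BJ}_n$ is powerless or consistent according as $aC_\theta$ is below or above 1.

(b) If $m=o(\ell^\theta)$, Lemma 3 gives $\max_{i<k}H_i=o_p(\sqrt\ell)$, so $\mathrm{HC}_n$ keeps its null limit by (7). If $m/\ell^\theta\to\infty$, we may assume $m\le\ell$ by monotonicity. Then $\xi_1=O_p(m^{-1/\theta})=o_p(1/\ell)$, and $H_1/\sqrt\ell\to\infty$ in probability.

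(c) Let $m_0<\infty$. By Lemma 1(b),

$$P(\xi_1>u)=(1-G(u/n))^n\to\exp(-u-m_0u^\theta).$$

By (6), (8) and (9), $\mathrm{ALR}_n=\frac12\sqrt{\ell/\pi}+\frac14+\frac12\Lambda(\xi_1)+o_p(1)$. So, up to an event of vanishing probability, the test rejects exactly when $\xi_1<q$. The case $m_0=\infty$ follows by monotonicity. $\square$

Since $\theta<1-\theta$, higher criticism needs fewer signals than Berk–Jones in this case, and $\mathrm{ALR}_n$ needs fewer still. This agrees with Walther's simulations for $\beta>\frac34$.

## 6. The root-average likelihood ratio statistic

Theorems 2 and 3 suggest keeping the special weight on $p_{(1)}$ and averaging square roots. For $\tau>0$ define

$$\mathrm{RLR}_n=\sqrt{LR_{n,1}}+\frac\tau{\sqrt{\log n}}\Big(\sum_{i\le n/2}\frac{\sqrt{LR_{n,i}}}i-\frac{1+\sqrt2}2\log n\Big).$$

The next theorem shows that this test is consistent whenever some single binomial count is, even a count chosen with knowledge of $\epsilon$ and $\mu$. By Theorem 2(c), none of $\mathrm{HC}_n$, $\mathrm{BJ}_n$ and $\mathrm{ALR}_n$ has this property.

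**Theorem 4.** *Fix $\tau>0$.*

*(a) Under $H_0$, $\mathrm{RLR}_n\to\sqrt{\Lambda(\Gamma_1)}+\tau\sigma_{1/2}Z$ in law, with $\Gamma_1$ and $Z$ independent. The same limit holds if $r\ne\frac14$ and $m\to0$.*

*(b) For every $r\in(0,1)$, $\mathrm{RLR}_n$ is consistent if $m\to\infty$.*

*(c) If a level $\alpha$ test based on $\#\{i:p_{(i)}\le t_n\}$ is consistent for some deterministic $t_n\in(0,\frac12]$, then $m\to\infty$.*

*Proof.* (a) The null limit follows from Theorem 1(a). If $m\to0$, then $\xi_1=\Gamma_1+o_p(1)$ by Lemma 1, and $\Delta_{1/2}=o_p(\sqrt T)$ by the proof of Theorem 2(a). So (6) and (8) give the same limit.

(b) By monotonicity, each of the two terms of $\mathrm{RLR}_n$ is bounded below by its null version, which is tight. It therefore suffices that one term tends to infinity in probability. For $r<\frac14$ the second term does, by the proof of Theorem 2(a). For $r\ge\frac14$, Lemma 1(b) gives $nG(u/n)\to\infty$ for every $u>0$. Then $\xi_1\to0$ in probability, so the first term does.

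(c) Suppose that $m$ is bounded along a subsequence. Then $1-G(t_n)\ge\frac14$ eventually. At $t_n$, the quantity $nD^2/(G(1-G))$ is at most $4m^2$ if $t_n\ge1/n$, and at most $4nD\le8m$ otherwise. Hence the likelihood ratio of the null law of the count to its alternative law has second moment

$$\Big(1+\frac{D^2}{G(1-G)}\Big)^n\le C$$

under the alternative. By Cauchy–Schwarz, the type II error is at least $(1-\alpha)^2/C$. $\square$

The gain in the moderately sparse case does not depend on normality. It only requires a window of length of order $\sqrt{\log n}$.

**Proposition 2.** *Let the p-values be i.i.d. with any continuous distribution function $G_n(t)\ge t$. Suppose that $\delta\to\infty$ uniformly on an interval of values $s\in[0,T]$ whose length is at least $c\sqrt T$. Then $S_n(\frac12)$ is consistent, and so is $\mathrm{RLR}_n$ for fixed $\tau$.*

*Proof.* Let $I$ be the middle half of the interval, and fix $K>0$. Let $\tilde p_{(i)}$ be the points of Lemma 2 for the concave function $\tilde D(t)=K\sqrt{t(1-t)/n}$. Consider the indices for which $i/n$ has $s$-coordinate within distance 1 of $I$. With probability tending to 1, all the corresponding $\tilde p_{(i)}$ lie in the original interval. Then $G_n(\tilde p_{(i)})\ge U_{(i)}$, so $p_{(i)}\le\tilde p_{(i)}$. For the other indices use $p_{(i)}\le U_{(i)}$. As in the derivation of (6),

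$$S_n(\tfrac12)\ge A_{1/2}+\int_I\{\psi_{1/2}(Y+K)-\psi_{1/2}(Y)\}\,ds-O_p(1).$$

By the ergodic theorem the integral is $(\Psi_{1/2}(K)-\Psi_{1/2}(0)+o_p(1))|I|$. Since $K$ is arbitrary, $(S_n(\frac12)-\Psi_{1/2}(0)T)/\sqrt T\to\infty$ in probability. $\square$

## 7. Related work and open problems

The closest earlier work is Walther (2013). The weights $1/i$, the special weight on $p_{(1)}$ and the limit of $LR_{n,1}$ are due to him, as is the idea of approximating the sum by a functional of the Brownian bridge. He also called for an optimality theory that is more informative than the detection boundary.

Higher criticism has been studied on finer scales before. Ditzhaus and Janssen (2018) show that it has trivial power on the detection boundary, where the likelihood ratio test has nontrivial power. Porter and Stewart (2020) give a higher-order comparison in which the parametric generalized likelihood ratio test is more powerful for normal mixtures. The entries for $\mathrm{HC}_n$ and $\mathrm{BJ}_n$ in our table serve as benchmarks; the contribution here concerns the averages.

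Our optimality statements are relative to the $S_n(\gamma)$ and to single counts, not to all tests. For $r<\frac14$ the Neyman–Pearson test is already consistent when $n\epsilon^2e^{\mu^2}\to\infty$, that is, when $m(\log n)^{1/4}\to\infty$; see Ingster (1997).

Jager and Wellner (2007) connect $\mathrm{HC}_n$ and $\mathrm{BJ}_n$ by varying the divergence applied to each count, whereas we vary how the counts are combined. Weighted integrals of the log-likelihood ratio, which correspond to $\gamma\to0$, appear in Zhang (2002). Vovk and Wang (2020) study power means of the p-values themselves.

The change from normal to stable fluctuations, and the eventual dominance of the largest term, are familiar for sums of independent random exponentials; see Derrida (1981), Burnashev and Begmatov (1990), and Ben Arous, Bogachev and Molchanov (2005). Formula (10) is a calculation of that type. The Poisson equation argument in Theorem 1(a) is standard, and the diffusion limit behind Theorem 1(b) is Béthencourt's.

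Several questions remain. We have not determined the thresholds of $S_n(\gamma)$ at $r=\frac14$, nor compared the limiting power functions in Theorem 2(a) for different $\gamma\le\frac12$. Our results are asymptotic, the gains are powers of $\log\log n$, and we report no simulations. The results do not explain the finite-sample advantage of $\mathrm{BJ}_n$ over $\mathrm{HC}_n$ that Walther observed for $\beta<\frac34$. It would be useful to know at what sample sizes the square root begins to pay off, and how $\tau$ should then be chosen.
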